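# Minimax rates for nonparametric regression with many weak instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a structural function can be learned from $K$ experiments with $n$ units each, when the experiment label is the only instrument. For smoothness $s>d/2$ in dimension $d$ and degree of ill-posedness $a>0$, the minimax squared $L^2$ risk is of order
$$K^{-\frac{2s}{2a+d}}+(Kn)^{-\frac{2s}{2s+2a+d}}+(Kn^2)^{-\frac{2s}{2s+4a+d}}$$
for all $K\ge1$ and $n\ge2$, without logarithmic factors. The middle term is the classical instrumental variable rate. The last term shows that small experiments double the degree of ill-posedness. Under a slightly stronger smoothness condition, we also find the minimax risk of every continuous linear functional. In particular, with bounded $n$, no nonzero linear functional can be estimated uniformly at the parametric rate. The results determine how a budget of units should be divided among experiments.

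**Keywords:** instrumental variables, weak instruments, minimax rate, ill-posed inverse problem, jackknife.

## 1 Introduction

Collections of randomized experiments are increasingly used to learn causal relations that no single experiment reveals. A leading example is the construction of a surrogate index, which predicts a long-term outcome from short-term measurements [2]. The measurements and the outcome are usually confounded, but the arms of past experiments can serve as instruments [3, 14, 18]. Each arm, called a *cell*, contributes one moment equation and a limited number of units.

Two limiting versions of this problem are well understood. In nonparametric instrumental variable (NPIV) regression with a fixed instrument distribution, the minimax rate from $N$ observations is $N^{-2s/(2s+2a+d)}$ [6, 8, 11], and the rates for linear functionals are also known [4]. A recent extension lets the spectrum of the operator shrink with $N$ [20]. In linear models with many weak instruments, the jackknife removes the bias of two-stage least squares [1], and the instrument strength needed for consistency is known [5, 12].

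The problem that is both nonparametric and has many weak instruments was introduced in [3] and developed in [18]. These studies construct a nonparametric jackknife estimator and prove upper bounds on its error. They also give asymptotically normal estimators of linear functionals, built on the solution of a dual inverse problem, and [18] develops an efficiency theory for regular estimators. To our knowledge, however, the minimax rate has remained open, both for the structural function and for its functionals. In particular, it was not known when many small experiments are as informative as a classical NPIV sample of the same total size.

We answer these questions with matching upper and lower bounds in both $K$ and $n$. The assumptions are the usual smoothness and link conditions of NPIV regression, with no regularity imposed on individual cells. The upper bounds come from a multilevel iteration that uses each cell once. The lower bounds come from cells whose treatment distribution is an average of many random components. A small sample visits few of the components, and the unvisited ones carry information only through a fourth moment.

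The answer differs from the classical one in two ways. First, a direction in which the normal operator has eigenvalue $\lambda$ receives, in the worst case, information $\min\{n\lambda,n^2\lambda^2\}$ per cell. The quantity $Kn^2\lambda^2$ is also the one that governs consistency in the linear theory [5, 12]. A compact operator always has eigenvalues below $1/n$, so this loss changes the exponent of the rate. Second, the loss reaches every linear functional, however smooth, because the unknown operator can tie a smooth direction to a rough one.

Section 2 introduces the model and summarizes the results. Section 3 treats the structural function, and Section 4 treats linear functionals. Section 5 covers nonrandom cells, as in [18], and the allocation of units. The Appendix collects standard tools and one computation. Table 1 lists the notation.

**Table 1.** Notation.

| Object | Symbol |
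|---|---|
| Number of cells, units per cell, total | $K$, $n$, $N=Kn$ |
| Cell, its treatment marginal, exploration measure | $P$, $\mu$, $\rho=\mathbb E\mu$ |
| Structural function, smoothness, ill-posedness | $h$, $s$, $a$ |
| Trigonometric polynomials of degree $R$, projection | $V_R$, $S_R$ |
| Critical resolutions for $h$ and for functionals | $R_1$, $R_0$ in (2.6) |

## 2 Main results

A cell is a probability measure $P$ for a pair $(X,Y)\in\mathbb T^d\times\mathbb R$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Its $X$-marginal is $\mu$, and $P(\cdot)$ and $\mu(\cdot)$ denote integrals. The cells $P_1,\dots,P_K$ are unobserved independent copies of a random cell $P$ with unknown law. Given the cells, we observe independent units
$$(X_{ki},Y_{ki})\sim P_k,\qquad 1\le k\le K,\quad 1\le i\le n,$$
where $n\ge2$. The structural function $h$ satisfies
$$P\big(Y-h(X)\big)=0\quad\text{almost surely}.\tag{2.1}$$
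The residual $Y-h(X)$ may be correlated with $X$. We call the law of $\mu$ the *first stage*.

### 2.1 The function spaces

Fix $s>d/2$ and $a>0$. We use the orthonormal basis $e_\xi(x)=\cos(2\pi\xi\cdot x)+\sin(2\pi\xi\cdot x)$, $\xi\in\mathbb Z^d$, and write $\langle\xi\rangle=\max\{1,|\xi|_\infty\}$. The Sobolev space $H^t$ has inner product $\langle f,g\rangle_t=\sum_\xi\langle\xi\rangle^{2t}f_\xi g_\xi$ and norm $\|\cdot\|_t$.

For $R\ge1$, let $S_R$ be the projection onto $V_R=\operatorname{span}\{e_\xi:\langle\xi\rangle\le R\}$. The functions $v_\xi=\langle\xi\rangle^ae_\xi$ are orthonormal in $H^{-a}$. For $v\in V_R$, $\|f\|_s\le1$ and $0\le t\le a$, the definitions and the Cauchy–Schwarz inequality give
$$\|v\|_{-t}\le R^{a-t}\|v\|_{-a},\qquad \|v\|_\infty\lesssim R^{a+d/2}\|v\|_{-a},\tag{2.2}$$
$$\|f-S_Rf\|_{-t}\le R^{-s-t},\qquad \|f-S_Rf\|_\infty\lesssim R^{d/2-s},\qquad\|f\|_\infty\lesssim1.\tag{2.3}$$

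### 2.2 A loss functional and its jackknife gradient

Define the bilinear form $\langle\!\langle f,g\rangle\!\rangle=\mathbb E[\mu(f)\mu(g)]$. By (2.1), the mean squared violation of the moment equations is
$$\mathcal E(f)=\mathbb E\big[\{P(Y-f(X))\}^2\big]=\langle\!\langle f-h,f-h\rangle\!\rangle .$$
Thus $\mathcal E$ identifies $h$ up to the null space of the form. We follow [10] in describing identifiability through this form and in calling $\rho=\mathbb E\mu$ the exploration measure. Part (c) below is the link condition of [6].

**Assumption 2.1.** For a constant $A\ge1$:

- (a) $\|h\|_s\le1$, (2.1) holds, and $P(Y^2)\le2$ almost surely;
- (b) $\rho$ has a density bounded by $A$;
- (c) $A^{-1}\|f\|_{-a}^2\le\langle\!\langle f,f\rangle\!\rangle\le A\|f\|_{-a}^2$ for all continuous $f$.

For example, (b) and (c) hold if each cell applies a uniform random shift to a distribution whose Fourier coefficients have modulus of order $\langle\xi\rangle^{-a}$.

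Constants in $\lesssim$ and $\asymp$ depend only on $(d,s,a,A)$ unless stated otherwise. All lower bounds assume $A\ge A_0(d,s,a)$ for a sufficiently large constant $A_0$.

The squared sample mean of the residuals in a cell has expectation $(1-\frac1n)\mathcal E(f)+\frac1n\mathbb E(Y-f(X))^2$. Its second term favors the confounded regression function. As in [3, 18], we remove that term by splitting the cell. With $n'=\lfloor n/2\rfloor$, set
$$G_k(f,v)=\Big(\frac1{n'}\sum_{i\le n'}v(X_{ki})\Big)\Big(\frac1{n'}\sum_{n'<i\le2n'}\big(Y_{ki}-f(X_{ki})\big)\Big).$$
The two factors are independent given the cell. Hence, for deterministic $f$ and $v$,
$$\mathbb E\,G(f,v)=\langle\!\langle h-f,v\rangle\!\rangle,\tag{2.4}$$
$$\mathbb E[G(f,v)^2\mid P]\lesssim\Big(\mu(v)^2+\frac{\mu(v^2)}n\Big)\Big(\mu(f-h)^2+\frac{1+\mu((f-h)^2)}n\Big).\tag{2.5}$$

### 2.3 Definition of the minimax risks

**Definition 2.2.** For $0\le t\le a$ and a known continuous linear functional $\ell$ on $H^s$, let
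$$\mathfrak R_t=\inf_{\widehat h}\sup\mathbb E\|\widehat h-h\|_{-t}^2,\qquad \mathfrak R(\ell)=\inf_{\widehat\ell}\sup\mathbb E\big(\widehat\ell-\ell(h)\big)^2 .$$
The suprema run over all $h$ and all laws of $P$ satisfying Assumption 2.1.

The case $t=0$ is the $L^2$ risk. By (c), the case $t=a$ is equivalent to $\mathcal E(\widehat h)$, the error in predicting the mean outcome of a new cell from its treatment distribution.

### 2.4 Main results

For $\iota\in\{0,1\}$, define
$$R_\iota=\min\Big\{K^{\frac1{2a+d}},\ (Kn)^{\frac1{2s+2a+\iota d}},\ (Kn^2)^{\frac1{2s+4a+\iota d}}\Big\}.\tag{2.6}$$
For $R\ge1$, define
$$\Omega_\ell(R)^2=\sum_\xi\ell(e_\xi)^2w_\xi,\qquad w_\xi=\min\{R^{-2s-2a}\langle\xi\rangle^{2a},\ \langle\xi\rangle^{-2s}\}.\tag{2.7}$$
Up to constants, $\Omega_\ell(R)$ is the modulus of continuity [7] of $\ell$ on the unit ball of $H^s$, at distance $R^{-s-a}$ in $H^{-a}$.

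- **Structural function.** $\mathfrak R_t\asymp R_1^{-2(s+t)}$ for all $K\ge1$ and $n\ge2$ (Theorem 3.5).
- **Linear functionals.** $\mathfrak R(\ell)\gtrsim\Omega_\ell(R_0)^2$ for every $\ell$. One estimator of $h$ attains this bound for all $\ell$ at once, provided that
$$s\ge\min\{d-a,\ a+d/2\}\tag{2.8}$$
(Theorem 4.1). Condition (2.8) is automatic if $a\ge d/2$ or $s\ge3d/4$.
- **Nonrandom cells.** The rate for $h$ persists, with the first entry of (2.6) replaced by the resolution that the cells identify (Theorem 5.1).

Our estimators use the values of $s$, $a$ and $A$; we do not study adaptation. When (2.8) fails, we prove only the lower bound for functionals.

## 3 The structural function

We first construct the estimator, then two least favorable first stages, and then combine them.

### 3.1 A multilevel jackknife estimator

The estimator takes preconditioned gradient steps at increasing resolutions, with fresh cells at each step. Related schemes for ordinary regression and approximation appear in [9, 19].

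Given $f\in V_R$ and $B$ unused cells, let $\overline G$ be the average of their $G_k$. One step replaces $f$ by
$$f^+=f+\frac1A\sum_{\langle\xi\rangle\le R}\overline G(f,v_\xi)\,v_\xi .\tag{3.1}$$
Write $g=f-S_Rh$, $g^+=f^+-S_Rh$ and $r=h-S_Rh$. Let $\mathcal L_R$ be the self-adjoint operator on $(V_R,\langle\cdot,\cdot\rangle_{-a})$ that represents the bilinear form. Its spectrum lies in $[A^{-1},A]$. By (2.4),
$$g^+=(I-\mathcal L_R/A)g+b+\zeta,\tag{3.2}$$
where $b,\zeta\in V_R$ are defined by
$$A\langle b,v\rangle_{-a}=\langle\!\langle r,v\rangle\!\rangle,\qquad A\langle\zeta,v\rangle_{-a}=\overline G(f,v)-\langle\!\langle h-f,v\rangle\!\rangle\qquad(v\in V_R).$$
We have $\|I-\mathcal L_R/A\|\le1-A^{-2}$ and $\|b\|_{-a}\le\|r\|_{-a}\le R^{-s-a}$.

We measure a random function in two norms:
$$[g]_1^2=\mathbb E\|g\|_{-a}^2,\qquad [g]_0^2=\sup_{\|v\|_{-a}\le1}\mathbb E\langle g,v\rangle_{-a}^2\le[g]_1^2 .$$
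The second will serve for functionals. The corresponding batch sizes are of order
$$B_\iota(R)=R^{2a+d}+\frac{R^{2s+2a+\iota d}}n+\frac{R^{2s+4a+\iota d}}{n^2}.$$

**Lemma 3.1.** Let $\iota=1$, or let $\iota=0$ and assume (2.8). Suppose that $f$ is independent of the batch and that $[g]_\iota\le\kappa R^{-s-a}$ with $\kappa\ge1$. Then
$$[\zeta]_\iota^2\lesssim\kappa^2R^{-2s-2a}\,B_\iota(R)/B .$$

*Proof.* By (2.2), evaluation at a point is a functional of norm $O(R^{a+d/2})$ on $(V_R,\|\cdot\|_{-a})$. With (2.3), this gives
$$\sup_x\mathbb E(f-h)(x)^2\lesssim\kappa^2R^{d-2s}.$$
Put $\Phi(\mu)=\mathbb E[\mu(f-h)^2\mid\mu]$ for a cell independent of $f$. Then $\Phi\lesssim\kappa^2R^{d-2s}$, and (c) gives $\mathbb E\Phi\le A\,\mathbb E\|f-h\|_{-a}^2$. Averaging (2.5) over $f$ yields
$$B\,\mathbb E\langle\zeta,v\rangle_{-a}^2\lesssim\mathbb E\Big[\Big(\mu(v)^2+\frac{\mu(v^2)}n\Big)\Big(\Phi(\mu)+\frac{\kappa^2}n\Big)\Big],\qquad v\in V_R.\tag{3.3}$$

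*Case $\iota=1$.* With sums over $\langle\xi\rangle\le R$,
$$\sum\mu(v_\xi)^2\le\sum\mu(v_\xi^2)\lesssim R^{2a+d},\qquad\mathbb E\sum\mu(v_\xi)^2\lesssim R^d .$$
Also $\mathbb E\Phi\lesssim\kappa^2R^{-2s-2a}$. Summing (3.3) over $v=v_\xi$ gives
$$B[\zeta]_1^2\lesssim\kappa^2\big(R^{d-2s}+R^d/n+R^{2a+d}/n^2\big),$$
which is the claim.

*Case $\iota=0$.* Let $v\in V_R$ with $\|v\|_{-a}\le1$. We must bound (3.3) by a multiple of
$$\kappa^2\big(R^{d-2s}+1/n+R^{2a}/n^2\big).$$
Since $\mathbb E\mu(v)^2\le A$ and $\mathbb E\mu(v^2)\le AR^{2a}$, only the term $n^{-1}\mathbb E[\mu(v^2)\Phi]$ needs an argument.

If $s\ge a+d/2$, this term is $\lesssim\kappa^2R^{2a+d-2s}/n\le\kappa^2/n$.

Suppose instead that $s\ge d-a$. The function $v^2$ lies in $V_{2R}$, and its coefficients are bounded by $\sqrt2\|v\|_0^2\le\sqrt2R^{2a}$. So (c) gives
$$\mathbb E\mu(v^2)^2\lesssim R^{4a}\sum_{\langle\xi\rangle\le2R}\langle\xi\rangle^{-2a}\lesssim R^{4a+2s-d},$$
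because $2s-d>0$ and $2s-d\ge d-2a$. Since $\dim V_R\lesssim R^d$, we have $\mathbb E\Phi\lesssim\kappa^2R^{d-2s-2a}$, and hence $\mathbb E\Phi^2\lesssim\kappa^4R^{2d-4s-2a}$. The Cauchy–Schwarz inequality now gives
$$n^{-1}\mathbb E[\mu(v^2)\Phi]\lesssim\kappa^2R^{d/2-s}\,\frac{R^a}n\le\kappa^2\Big(R^{d-2s}+\frac{R^{2a}}{n^2}\Big).\qquad\square$$

**Lemma 3.2.** Let $\iota=1$, or let $\iota=0$ and assume (2.8). There are $R\asymp R_\iota$ and an estimator $\widehat h\in V_R$ such that $[\widehat h-S_Rh]_\iota\lesssim R^{-s-a}$.

*Proof.* Take $B=\lceil C_1B_\iota(R)\rceil$, with $C_1$ so large that Lemma 3.1 gives $[\zeta]_\iota\le\kappa R^{-s-a}/(2A^2)$. By (3.2), one step changes the admissible value of $\kappa$ to $\theta\kappa+1$, where $\theta=1-1/(2A^2)$. After $J$ steps it is at most $\theta^J\kappa+2A^2$. Fix $J$ with
$$\theta^J2^{s+a}(4A^2+1)\le2A^2 .$$

Start from $f=0$ and take $J$ steps at each of the resolutions $1,2,4,\dots$. Initially $\kappa=1$. If a level ends with $\kappa\le4A^2$, then by (2.3) the next starts with $\kappa\le2^{s+a}(4A^2+1)$. Thus every level ends with $\kappa\le4A^2$.

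We have $B_\iota(xR)\ge xB_\iota(R)$ for $x\ge1$. Therefore the levels up to $R$ use at most $C_2B_\iota(R)$ cells, for some $C_2\ge1$. Stop at the largest power of two with $C_2B_\iota(R)\le K$. Since $K\le B_\iota(R_\iota)\le3K$, this gives $R\asymp R_\iota$. If no such power exists, then $K\le3C_2$, and we take $R=1$ and $\widehat h=0$. $\square$

### 3.2 Two least favorable first stages

All our lower bounds use cells of the form
$$P=\mu\otimes\mathcal N(\mu(h),1).\tag{3.4}$$
They satisfy Assumption 2.1(a) when $\|h\|_s\le1$ and $\|h\|_\infty\le1$. For a given first stage, $\mathbb Q_h$ denotes the law of the $n$ units of one cell, averaged over $\mu$.

Fix an integer $p>\max\{2a,d\}$, and let $U_1,\dots,U_p$ be independent and uniform on $[0,1]^d$. For a level $l\ge0$ and $j\in\{0,\dots,2^l-1\}^d$, let $\nu_{l,j}$ be the law of
$$2^{-l}(j+U_1+\dots+U_p)\pmod 1 .$$
Its density is a periodic B-spline. On each dyadic cube of side $2^{-l}$, it is a polynomial of degree less than $p$ in each coordinate. The average of $\nu_{l,j}$ over $j$ is Lebesgue measure, and so is $\nu_{0,0}$.

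**The spline first stage.** Let $\nu=\nu_{l,j}$, where $\mathbb P(l\ge i)=2^{-2ai}$ for $i\geq0$ and $j$ is uniform given $l$. Fix a resolution $R=2^L$. We call $\nu$ *coarse* if $l\le L$ and *fine* otherwise. It is fine with probability $q=(2R)^{-2a}$.

**The diluted first stage.** Let $m=\lceil1/q\rceil$. With probability $1/2$, let $\widetilde\nu$ be a copy of $\nu$, replaced by $\nu_{0,0}$ if it is fine; we call this a coarse cell. Otherwise, let $\widetilde\nu$ be the average of $m$ independent copies of $\nu$ conditioned to be fine; we call this a diluted cell.

**Lemma 3.3.** Both $\nu$ and $\widetilde\nu$ have mean equal to Lebesgue measure. Moreover,
$$\mathbb E\nu(f)^2\asymp\mathbb E\widetilde\nu(f)^2\asymp\|f\|_{-a}^2,$$
with constants independent of $R$ and $A$.

*Proof.* The means follow from the construction. The equivalence for $\nu$ is a multilevel norm equivalence of a standard type [13], which we prove in Appendix A.2. For $\widetilde\nu$,
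$$2\,\mathbb E\widetilde\nu(f)^2=\mathbb E[\nu(f)^2;\text{coarse}]+\frac1{mq}\mathbb E[\nu(f)^2;\text{fine}]+\Big(q+1-\frac1m\Big)\Big(\int f\Big)^2 .$$
Since $1\le mq\le2$ and $(\int f)^2\le\mathbb E\nu(f)^2$, we obtain
$$\tfrac14\mathbb E\nu(f)^2\le\mathbb E\widetilde\nu(f)^2\le\tfrac32\mathbb E\nu(f)^2.\tag{3.5}$$
This proves the lemma. $\square$

Dilution thus preserves the bilinear form up to constants. The next lemma shows that it reduces the information in a small sample.

**Lemma 3.4.** Let $\nu_1,\dots,\nu_m$ be i.i.d. random probability measures whose mean is Lebesgue measure. Let
$$\mu=\frac\tau m\sum_{i=1}^m\nu_i+(1-\tau)\mu_0,$$
where $\tau\in(0,1]$ and the probability measure $\mu_0$ are deterministic. If $\|h\|_\infty\le1$ and $\mathbb E\mu(h)=0$, then
$$\mathrm{KL}(\mathbb Q_h\|\mathbb Q_0)\le8\min\Big\{\frac nm,\frac{n^2}{m^2}\Big\}\|h\|_0^2 .$$

*Proof.* We have $\mu(h)=m^{-1}\sum_ig_i$ with $g_i=\tau(\nu_i(h)-\int h)$. These variables are i.i.d. and centered, with $|g_i|\le2$ and $\mathbb Eg_i^2\le\|h\|_0^2\le1$.

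Revealing extra variables can only increase the divergence. Revealing $\mu$ gives the bound $\frac n2\mathbb E\mu(h)^2\le\frac n{2m}\|h\|_0^2$.

For the other bound, generate each treatment by first choosing a component of the mixture. Reveal the treatments, their component labels, and the measures $\nu_i$ for $i$ in the set $\mathcal J\subset\{1,\dots,m\}$ of labels used. The law of these variables does not depend on $h$, and $|\mathcal J|\le n$. Given them, the sample mean $\overline Y$ is sufficient, and
$$\sqrt n\,\overline Y=U+W+Z,\qquad U=\frac{\sqrt n}m\sum_{i\in\mathcal J}g_i,\qquad W=\frac{\sqrt n}m\sum_{i\notin\mathcal J}g_i .$$
Conditionally, $U$ is a constant, $W$ is centered, and $Z$ is an independent standard normal variable.

Since $W+Z$ is centered, the conditional divergence is $U^2/2+\mathrm{KL}(W+Z\,\|\,Z)$. By Lemma A.1, its expectation is at most $\mathbb EU^2/2+\mathbb EW^4$. The set $\mathcal J$ is independent of the $g_i$, so
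$$\mathbb EU^2\le\frac{n^2}{m^2}\|h\|_0^2,\qquad\mathbb EW^4\le\frac{n^2}{m^4}\big(m\,\mathbb Eg_1^4+3m^2(\mathbb Eg_1^2)^2\big)\le\frac{7n^2}{m^2}\|h\|_0^2.\qquad\square$$

Finally, we construct functions that coarse cells cannot detect. Let $\psi\in C_c^\infty((0,1)^d)$ be the $p$-th derivative in $x_1$ of a smooth bump, normalized in $L^2$. For each of the $R^d$ cubes $Q=R^{-1}(j+[0,1)^d)$, put $\psi_Q(x)=\psi(Rx-j)$. We use three facts.

**(F1)** Every coarse cell integrates every $\psi_Q$ to zero, by integration by parts. In particular, $\int\psi_Q=0$.

**(F2)** The support of a fine cell meets at most $(p+1)^d$ cubes. By translation invariance, $\nu$ is fine and meets a given cube with probability at most $(p+1)^dR^{-2a-d}$.

**(F3)** If $f=\sum_Qc_Q\psi_Q$ and $0\le t\le\max\{s,a\}$, then
$$\|f\|_0^2=R^{-d}\sum_Qc_Q^2,\qquad\|f\|_t\lesssim R^t\|f\|_0,\qquad\|f\|_{-t}\gtrsim R^{-t}\|f\|_0 .$$
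The middle bound follows from the disjoint supports for integer $t$, and by interpolation otherwise. It holds for any other fixed smooth bump as well. The last bound follows from $\|f\|_0^2\le\|f\|_t\|f\|_{-t}$.

### 3.3 The minimax rate

**Theorem 3.5.** For all $K\ge1$, $n\ge2$ and $0\le t\le a$,
$$\mathfrak R_t\asymp K^{-\frac{2(s+t)}{2a+d}}+(Kn)^{-\frac{2(s+t)}{2s+2a+d}}+(Kn^2)^{-\frac{2(s+t)}{2s+4a+d}} .$$

*Proof.* The right side is of order $R_1^{-2(s+t)}$. The upper bound follows from Lemma 3.2 with $\iota=1$, together with (2.2) and (2.3).

For the lower bound, let $R$ be the smallest power of two with $R\ge2(p+1)^dR_1$. Draw independent uniform signs $\sigma_Q$ and set
$$h_\sigma=cR^{-s}\sum_Q\sigma_Q\psi_Q .$$
For a small constant $c$, we have $\|h_\sigma\|_s\le1$ and $\|h_\sigma\|_\infty\le1$. Given an estimator $\widehat h$, let $h_{\widehat\sigma}$ be a member of this family nearest to it in $H^{-t}$. By the triangle inequality and (F3),
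$$\|\widehat h-h_\sigma\|_{-t}^2\gtrsim R^{-2s-2t}R^{-d}\,\#\{Q:\widehat\sigma_Q\ne\sigma_Q\}.\tag{3.6}$$
It suffices to find a first stage under which the expected number of wrong signs is at least $R^d/4$.

Suppose that the minimum in (2.6) is attained by its first entry, and use the spline first stage. By (F2), a given cube $Q$ is met by none of the sampled fine cells with probability at least $1/2$. On that event, (F1) shows that $\sigma_Q$ is independent of the data given the cells. So each sign is wrong with probability at least $1/4$.

Otherwise, use the diluted first stage and reveal the type of each cell. Coarse cells contribute no divergence, by (F1). Lemma 3.4 applies to diluted cells with $\tau=1$ and $m\ge R^{2a}$. Therefore
$$\mathrm{KL}(\mathbb Q_{h_\sigma}^{\otimes K}\|\mathbb Q_0^{\otimes K})\le8c^2\min\{KnR^{-2s-2a},\ Kn^2R^{-2s-4a}\}\le8c^2R^d .$$
For $8c^2\le1/10$, fact (T2) of Appendix A.1 completes the proof. $\square$

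**Remark 3.6 (The three terms).** The first term remains when $n=\infty$: the cells that explore fine scales may be too rare to appear in the sample. The second is the classical rate for $N$ observations. The third is the cost of learning each cell from its own units. For bounded $n$ it dominates, and it equals the classical rate with $a$ replaced by $2a$.

## 4 Linear functionals

The mean of $h$ under a new treatment distribution, the contrast of two such means, and the value of $h$ at a point are all continuous linear functionals on $H^s$. The next theorem treats them together.

**Theorem 4.1.** For all $K\ge1$, $n\ge2$ and every continuous linear functional $\ell$ on $H^s$,
$$\mathfrak R(\ell)\gtrsim\Omega_\ell(R_0)^2 .$$
Under (2.8), the estimator of Lemma 3.2 with $\iota=0$ satisfies $\mathbb E(\ell(\widehat h)-\ell(h))^2\lesssim\Omega_\ell(R_0)^2$. The constants do not depend on $\ell$.

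*Proof.* Multiplying $R$ by a constant changes $\Omega_\ell(R)$ by at most a constant factor.

For the upper bound, split the error as $\ell(\widehat h-S_Rh)-\ell(h-S_Rh)$. Lemma 3.2 and the Cauchy–Schwarz inequality bound its second moment by a multiple of
$$R^{-2s-2a}\sum_{\langle\xi\rangle\le R}\langle\xi\rangle^{2a}\ell(e_\xi)^2+\sum_{\langle\xi\rangle>R}\langle\xi\rangle^{-2s}\ell(e_\xi)^2=\Omega_\ell(R)^2 .$$

For the lower bound, assume $\ell\ne0$. Let $R$ be the smallest power of two above $CR_0$, for a large constant $C$. Define $f$ by $f_\xi=\ell(e_\xi)w_\xi/\Omega_\ell(R)$. Then $\ell(f)=\Omega_\ell(R)$ and $\sum f_\xi^2/w_\xi=1$, so
$$\|f\|_s\le1,\qquad\|f\|_0\le R^{-s},\qquad\|f\|_{-a}\le R^{-s-a}.\tag{4.1}$$
By fact (T1), it suffices to find an admissible $h$ with $\ell(h)\gtrsim\ell(f)$, and a first stage for which the total variation distance between $\mathbb Q_h^{\otimes K}$ and $\mathbb Q_0^{\otimes K}$ is bounded away from one. A bounded divergence is enough. There are three cases.

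- If $R_0=(Kn)^{1/(2s+2a)}$, use the spline first stage and $h=cf$ with $c$ small. Revealing the cells bounds the divergence by $\frac{Kn}2\mathbb E\nu(h)^2\lesssim KnR^{-2s-2a}\le1$.
- If $R_0=K^{1/(2a+d)}$, use Lemma 4.2(i) below. With probability at least $1/2$, all $K$ cells have $\mu(h)=0$. The total variation distance is then at most $1/2$.
- If $R_0=(Kn^2)^{1/(2s+4a)}$, use Lemma 4.2(ii). The divergence is $\lesssim Kn^2R^{-2s-4a}\le1$. $\square$

The remaining lemma hides an arbitrary $f$ satisfying (4.1). We add oscillating bumps to $f$, and we perturb the cells so that their response to the bumps cancels their response to $f$. Bumps of several heights are needed to keep the cells nonnegative and the density of $\rho$ bounded.

**Lemma 4.2.** Let $R$ be a sufficiently large power of two, and let $f$ satisfy (4.1) and $\ell(f)\ge0$. There is a function $h$ with $\|h\|_s\le1$, $\|h\|_\infty\le1$ and $\ell(h)\gtrsim\ell(f)$ for which each of the following holds under some first stage satisfying Assumption 2.1(b,c):

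- (i) $\mathbb P(\mu(h)\ne0)\le(p+1)^dR^{-2a-d}$;
- (ii) $\mathrm{KL}(\mathbb Q_h\|\mathbb Q_0)\lesssim n^2R^{-2s-4a}$.

*Proof.* We use a small constant $\gamma\in(0,1)$. The constants $C$ and $C_0$ below do not depend on $\gamma$, $R$ or $A$.

*Step 1: the function $h$.* Put $u_0=R^sf$. By (4.1), (2.2) and (2.3),
$$\|u_0\|_0\le1,\qquad\|u_0\|_{-a}\le R^{-a},\qquad2\|u_0\|_\infty\le C_0R^{d/2}.$$

Let $M=1+\lceil d/(2a)\rceil$ and assume $R^d\ge2M$. Choose disjoint families of cubes $\mathcal C_1,\dots,\mathcal C_M$ with
$$|\mathcal C_i|=\big\lceil(R^d/(2M))^{(M-i)/(M-1)}\big\rceil\le R^d/M .$$
The family $\mathcal C_M$ is a single cube. The heights $H_i=(R^d/|\mathcal C_i|)^{1/2}$ satisfy
$$1\le H_1\le\sqrt{2M},\qquad H_i\le H_{i+1}\le\sqrt2R^aH_i,\qquad H_M=R^{d/2}.$$

Set $u_i=\pm H_i\sum_{Q\in\mathcal C_i}\psi_Q$, with the sign chosen so that $\ell(u_i)\ge0$. The functions $u_1,\dots,u_M$ are orthonormal in $L^2$, with $\|u_i\|_\infty\le CH_i$ and $\|u_i\|_{L^1}\le C/H_i$. Define
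$$u=\sum_{i=0}^M\gamma^{-i}u_i,\qquad h=cR^{-s}u .$$
By (F3), a constant $c=c(\gamma)$ ensures $\|h\|_s\le1$, $\|h\|_\infty\le1$ and $\|h\|_0\le R^{-s}$. Also $\ell(h)\ge c\,\ell(f)$.

*Step 2: corrections.* Take a nonnegative $\chi\in C_c^\infty((0,1)^d)$ equal to $\|\psi\|_\infty$ on the support of $\psi$. Define $\chi_Q$ in the same way as $\psi_Q$, and let $\chi_i=H_i\sum_{Q\in\mathcal C_i}\chi_Q$. Then $\chi_i\ge|u_i|$, $\int\chi_i\le C/H_i$, and $\chi_i$ is orthogonal to $u_1,\dots,u_M$. For $z\in\mathbb R$, put
$$D_i(z)=zu_i+|z|\Big(\chi_i-\int\chi_i\Big).$$
This function has integral zero and satisfies
$$D_i(z)\ge-C|z|/H_i,\qquad\|D_i(z)\|_\infty\le C|z|H_i,\qquad\|D_i(z)\|_a\le C|z|R^a.\tag{4.2}$$

We have $\langle D_i(z),u\rangle_0=\gamma^{-i}z+\langle D_i(z),u_0\rangle_0$. The last term is at most $C|z|\le\frac12\gamma^{-i}|z|$ in absolute value when $\gamma$ is small. The whole expression is linear on each half-line. Hence, for every $y\in\mathbb R$, there is a unique $z$ with $\langle D_i(z),u\rangle_0=-y$, and $|z|\le2\gamma^i|y|$. Denote this function $D_i(z)$ by $\Delta_i(y)$.

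*Step 3: perturbed cells.* Call a random function $\Delta$ with integral zero *small* if
$$\Delta\ge-C\gamma,\qquad\mathbb E\|\Delta\|_\infty\le C\gamma,\qquad\mathbb E\|\Delta\|_a^2\le C\gamma^2 .$$
A sum of at most $M$ small functions is small, with a larger $C$. Let $\nu^*$ be $\nu$ or $\widetilde\nu$, let $\Delta$ be small, and set
$$\mu=\tfrac12\nu^*+\tfrac12(1+\Delta)\,dx.\tag{4.3}$$
For small $\gamma$, this is a probability measure whose mean has density at most $2$. For continuous $g$, Lemma 3.3 gives
$$\mathbb E\Big(\nu^*(g)+\int g\Big)^2=\mathbb E\nu^*(g)^2+3\Big(\int g\Big)^2\asymp\|g\|_{-a}^2,$$
while $\mathbb E\langle\Delta,g\rangle_0^2\le C\gamma^2\|g\|_{-a}^2$. So (4.3) satisfies (b) and (c) once $\gamma$ is small enough.

We use two kinds of small functions. For the first, let $y$ be random with $|y|\le C_0R^{d/2}$ and $\mathbb Ey^2\le CR^{-2a}$. Let $i$ be the first index with $|y|\le C_0H_i$, and put $\Delta_*(y)=\Delta_i(y)$. If $i=1$, then $|y|H_i\le C$. If $i>1$, then $H_i\le\sqrt2R^aH_{i-1}\le CR^a|y|$. Thus (4.2) gives
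$$\Delta_*(y)\ge-C\gamma,\qquad\|\Delta_*(y)\|_\infty\le C\gamma(1+R^ay^2),\qquad\|\Delta_*(y)\|_a\le C\gamma R^a|y|,$$
and $\Delta_*(y)$ is small.

The second kind is $\Delta_{i+1}(\gamma^{-i}\nu(u_i))$ for $1\le i<M$. Here $|z|\le2\gamma|\nu(u_i)|$ and $|\nu(u_i)|\le CH_{i+1}$. By (F1) and Jensen's inequality,
$$\mathbb E|\nu(u_i)|\le q\|u_i\|_{L^1}\le CR^{-2a}/H_i,\qquad\mathbb E\nu(u_i)^2\le q\le R^{-2a}.$$
By (4.2), this function is small as well.

*Step 4: proof of (i).* In (4.3), take $\nu^*=\nu$ and
$$\Delta=\Delta_*\Big(\nu(u_0)+\int u_0\Big)+\sum_{i=1}^{M-1}\Delta_{i+1}\big(\gamma^{-i}\nu(u_i)\big).$$
The argument of $\Delta_*$ meets the conditions of Step 3, by Step 1 and Lemma 3.3. By construction,
$$2\mu(u)=\nu(u)+\int u_0+\langle\Delta,u\rangle_0=\gamma^{-M}\nu(u_M).$$
The function $u_M$ is supported in one cube, so (F1) and (F2) give (i).

*Step 5: proof of (ii).* Take $\nu^*=\widetilde\nu$ and $\Delta=\Delta_*(y)$. Here $y=\widetilde\nu(u_0)+\int u_0$ for a coarse cell, and $y=2\int u_0$ for a diluted cell. Again $y$ meets the conditions of Step 3.

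A coarse cell now has $\mu(u)=0$, by (F1). For a diluted cell, $\Delta$ is deterministic and the conditional mean of $\mu(u)$ is zero. Reveal the type of the cell and apply Lemma 3.4 with $\tau=1/2$. This gives
$$\mathrm{KL}(\mathbb Q_h\|\mathbb Q_0)\le8n^2m^{-2}\|h\|_0^2\le8n^2R^{-2s-4a}.\qquad\square$$

**Remark 4.3 (Smooth functionals).** Let $\ell(h)=\int\alpha h$ with $0\ne\alpha\in H^a$. Under the link condition, this is the range condition for parametric-rate estimation in classical NPIV regression [4, 16]. For such $\ell$, we have $\Omega_\ell(R)\asymp R^{-s-a}$ with constants depending on $\alpha$. The upper bound uses $\|\alpha\|_a$, and the lower bound uses any one nonzero coefficient. Under (2.8), Theorem 4.1 becomes
$$\mathfrak R(\ell)\asymp\frac1{Kn}+(Kn^2)^{-\frac{s+a}{s+2a}}+K^{-\frac{2s+2a}{2a+d}},\tag{4.4}$$
and the lower bound holds without (2.8). For bounded $n$, this is polynomially slower than $1/N$, even if $\alpha$ is a trigonometric polynomial. Parametric-rate inference with bounded cells therefore needs an assumption beyond the link condition and the smoothness of $\alpha$, such as control of the dual solution used in [3, 18].

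## 5 Implications for experimental practice

### 5.1 Nonrandom cells

A given archive of experiments may be better viewed as fixed, as in [18]. Its bilinear form
$$\langle\!\langle f,g\rangle\!\rangle_K=\frac1K\sum_k\mu_k(f)\mu_k(g)$$
has rank at most $K$. The lower link bound can therefore hold only up to some resolution $\overline R\ge1$.

Let $\mathcal M(\overline R)$ consist of the functions $h$ and deterministic cells $P_1,\dots,P_K$ that satisfy Assumption 2.1(a) and
$$\langle\!\langle f,f\rangle\!\rangle_K\le A\|f\|_{-a}^2\ \ (f\text{ continuous}),\qquad\langle\!\langle v,v\rangle\!\rangle_K\ge A^{-1}\|v\|_{-a}^2\ \ (v\in V_{\overline R}).$$

**Theorem 5.1.** Let $0\le t\le a$ and
$$R=\min\big\{\overline R,\ (Kn)^{\frac1{2s+2a+d}},\ (Kn^2)^{\frac1{2s+4a+d}}\big\}.$$

(a) Let $\overline G$ be the average of $G_k$ over all cells. Let $\widehat h\in V_R$ solve $\overline G(\widehat h,v)=0$ for all $v\in V_R$, with $\widehat h=0$ if there is no unique solution. Uniformly over $\mathcal M(\overline R)$ and $x>0$,
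$$\mathbb P\big(\|\widehat h-h\|_{-t}>xR^{-s-t}\big)\lesssim x^{-2}+R^{d-2s}.$$

(b) There are constants $C,c>0$ such that, if $K\ge C\overline R^{\,2a+d}\log(2K)$, every estimator satisfies
$$\sup_{\mathcal M(\overline R)}\mathbb P\big(\|\widehat h-h\|_{-t}\ge cR^{-s-t}\big)\ge1/16 .$$

*Proof.* (a) The coordinates $\beta$ of $\widehat h-S_Rh$ in the basis $(v_\xi)$ solve $\widehat\Gamma\beta=\widehat b$, where
$$\widehat\Gamma_{\xi\xi'}=\overline G(0,v_\xi)-\overline G(v_{\xi'},v_\xi),\qquad\widehat b_\xi=\overline G(S_Rh,v_\xi).$$
The smallest eigenvalue of $\mathbb E\widehat\Gamma$ is at least $1/A$, and $|\mathbb E\widehat b|\le AR^{-s-a}$.

For independent $U$ and $U'$,
$$\operatorname{Var}(UU')=\operatorname{Var}U\operatorname{Var}U'+(\mathbb EU)^2\operatorname{Var}U'+(\mathbb EU')^2\operatorname{Var}U .$$
Apply this identity in each cell, and use $\sum_\xi\mu_k(v_\xi^2)\lesssim R^{2a+d}$ and $\sum_\xi\langle\!\langle v_\xi,v_\xi\rangle\!\rangle_K\lesssim R^d$. With $r=h-S_Rh$, we obtain
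$$\mathbb E\|\widehat\Gamma-\mathbb E\widehat\Gamma\|_F^2\lesssim\frac{R^{2a+2d}}{Kn}+\frac{R^{4a+2d}}{Kn^2}\lesssim R^{d-2s},$$
$$\mathbb E|\widehat b-\mathbb E\widehat b|^2\lesssim\frac{R^{2a+d}}{Kn^2}+\frac{R^d}{Kn}+\frac{R^{2a+d}}{Kn}\langle\!\langle r,r\rangle\!\rangle_K\lesssim R^{-2s-2a}.$$
On the event $\|\widehat\Gamma-\mathbb E\widehat\Gamma\|_F\le1/(2A)$, the solution is unique and $|\beta|\le2A|\widehat b|$. Markov's inequality, (2.2) and (2.3) give (a).

(b) Let $2^{\overline L}$ be the smallest power of two above $C_3\overline R$. In Section 3.2, replace every spline of level above $\overline L$ by Lebesgue measure, keeping its level label. This decreases $\mathbb E\nu(f)^2$ by an amount between $0$ and $2^{-2a\overline L}\|f\|_0^2$. By (2.2), for large $C_3$ the lower bound of Lemma 3.3 survives on $V_{\overline R}$. Its upper bound, (3.5), (F1) and Lemma 3.4 remain valid.

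Draw the cells from the resulting diluted first stage. If $R=\overline R$, build it at resolution $2^{\overline L}$; then every cell integrates every bump to zero. Otherwise, build it at the smallest power of two above $R$; then the divergence bound in the proof of Theorem 3.5 applies. In both cases the expected fraction of wrong signs is at least $1/4$. So this fraction is at least $1/8$ with probability at least $1/8$.

It remains to show that the sampled cells usually belong to the class. Put $y=(\mu(v_\xi))_{\xi\in\mathbb Z^d}$. For a spline of level $l\le\overline L$, (A.1) gives
$$|y|^2\le\sum_\xi\langle\xi\rangle^{2a}\langle2^{-l}\xi\rangle^{-2p}\lesssim\overline R^{\,2a+d},$$
and the same bound holds for averages of such splines. Fix a small constant $\delta$. By fact (T3) and Markov's inequality, for large $C$ we have, with probability at least $15/16$,
$$\big|\langle\!\langle f,f\rangle\!\rangle_K-\langle\!\langle f,f\rangle\!\rangle\big|\le\delta\|f\|_{-a}^2\quad\text{for all continuous }f .$$
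On this event the cells belong to $\mathcal M(\overline R)$.

The two events occur together with probability at least $1/16$. Conditioning on the cells and the signs, and using (3.6), proves (b). $\square$

### 5.2 Allocation of units to experiments

We return to random cells and ask how a budget of $N=Kn$ units should be divided.

**Corollary 5.2.** Let $N\to\infty$.

(a) The classical rate $\mathfrak R_0\asymp N^{-2s/(2s+2a+d)}$ holds if and only if
$$N^{\frac{2a+d}{2s+2a+d}}\lesssim K\lesssim N^{\frac{2s+d}{2s+2a+d}} .$$
Such a choice exists exactly when $s\ge a$. If $s<a$, the best achievable rate is $N^{-2s/(s+3a+d)}$, attained at $K\asymp N^{(2a+d)/(s+3a+d)}$.

(b) For $\ell$ as in Remark 4.3, the parametric rate $\mathfrak R(\ell)\asymp1/N$ holds if and only if
$$K^{a/s}\lesssim n\lesssim K^{\frac{2s-d}{2a+d}} .$$
Such a choice exists exactly when $s\ge a+d/2$.

*Proof.* For (a), write $Kn^2=N^2/K$ and compare the entries of (2.6). The first entry increases with $K$ and the third decreases. They are equal at $K=N^{(2a+d)/(s+3a+d)}$, with common value $N^{1/(s+3a+d)}$. This is smaller than the second entry exactly when $s<a$.

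For (b), the two inequalities say that the last two terms of (4.4) are $O(1/N)$. They are therefore necessary. They are compatible as $N\to\infty$ exactly when $a(2a+d)\le s(2s-d)$, that is, when $s\ge a+d/2$. In that case (2.8) holds, so they are also sufficient. $\square$

## A Appendix

### A.1 Review of information and concentration inequalities

**(T1) Two-point bound** [17, Chapter 2]. If a real parameter differs by $\delta$ under two laws, every estimator has mean squared error at least $\delta^2(1-\mathrm{TV})/8$ under one of them. Moreover, $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

**(T2) Hypercube bound.** Let $\sigma$ be uniform on $\{\pm1\}^D$. Suppose that, for every $\sigma$, the law of the data has divergence at most $D/10$ from one fixed law. Then every estimator of $\sigma$ has at least $D/4$ wrong signs in expectation.

Indeed, the mutual information between $\sigma$ and the data is at most $D/10$. By independence of the signs, it is at least the sum of the coordinatewise mutual informations. Fano's inequality and concavity give $\log2-\mathsf H(\bar e)\le1/10$, where $\mathsf H$ is the binary entropy and $\bar e$ is the average error probability. Finally, $\log2-\mathsf H(1/4)>1/10$.

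**(T3) Sample second moments** [15, Theorem 3.1]. Let $y_1,\dots,y_K$, $K\ge2$, be i.i.d. Euclidean vectors with $|y_k|\le b$ and $\|\mathbb E\,y_1\otimes y_1\|\le1$. For an absolute constant $C$,
$$\mathbb E\Big\|\frac1K\sum_ky_k\otimes y_k-\mathbb E\,y_1\otimes y_1\Big\|\le Cb\sqrt{\frac{\log K}K}$$
whenever the right side is less than one. The bound does not depend on the dimension, so it extends to $\ell^2$ by finite-dimensional projection.

**Lemma A.1.** If $W$ is centered and $Z$ is an independent standard normal variable, then $\mathrm{KL}(W+Z\,\|\,Z)\le\mathbb EW^4$.

*Proof.* Every centered law is a mixture of centered laws on at most two points. By convexity, we may assume that $W\in\{-x,y\}$ with $x,y>0$. Then
$$\mathbb EW^2=xy,\qquad\mathbb EW^4=xy(x^2-xy+y^2)\ge\tfrac34xy\max\{x,y\}^2 .$$
If $\max\{x,y\}\ge1$, convexity gives $\mathrm{KL}\le\frac12\mathbb EW^2\le\mathbb EW^4$. Otherwise, let $W'$ be an independent copy of $W$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
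$$\mathrm{KL}\le\chi^2(W+Z\,\|\,Z)=\mathbb Ee^{WW'}-1\le(\mathbb EW^2)^2\le\mathbb EW^4.\qquad\square$$

### A.2 Computation details for Lemma 3.3

By density, we may take $f$ to be a trigonometric polynomial, with complex Fourier coefficients $\widehat f$. Let $\varphi(\omega)=\mathbb Ee^{2\pi\mathrm i\,\omega\cdot(U_1+\dots+U_p)}$, so that
$$|\varphi(\omega)|=\prod_i\Big|\frac{\sin\pi\omega_i}{\pi\omega_i}\Big|^p\le\langle\omega\rangle^{-p}.\tag{A.1}$$
Let $|\omega|_\infty\le\epsilon\le1/4$. Then $|\varphi(\omega)|\ge c_0>0$, with $c_0$ independent of $\epsilon$. For $z\in\mathbb Z^d\setminus\{0\}$, keeping only the largest coordinate of $\omega+z$ gives
$$|\varphi(\omega+z)|\le(2\epsilon)^p\langle\omega+z\rangle^{-p}.$$

The discrete Parseval identity yields
$$E_l:=2^{-ld}\sum_j\nu_{l,j}(f)^2=\sum_{\xi\in\mathbb Z^d\cap(-2^{l-1},2^{l-1}]^d}\Big|\sum_{z\in\mathbb Z^d}\widehat f(\xi+2^lz)\,\varphi(2^{-l}\xi+z)\Big|^2 .$$
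Put $F_l=\sum_{\xi\in\mathbb Z^d}|\widehat f(\xi)|^2\langle2^{-l}\xi\rangle^{-p}$. Since $p>d$, the sums $\sum_z\langle\omega+z\rangle^{-p}$ are bounded uniformly in $\omega$. The Cauchy–Schwarz inequality therefore gives $E_l\le CF_l$.

For a lower bound, keep only $|\xi|_\infty\le\epsilon2^l$, separate the term $z=0$, and use $|x+y|^2\ge\frac12|x|^2-|y|^2$. This gives
$$E_l\ge\frac{c_0^2}2\sum_{|\xi|_\infty\le\epsilon2^l}|\widehat f(\xi)|^2-C\epsilon^{2p}F_l .$$

Now $\mathbb E\nu(f)^2=(1-2^{-2a})\sum_{l\ge0}2^{-2al}E_l$. Since $p>2a$, we have $\sum_l2^{-2al}F_l\le C\|f\|_{-a}^2$. Also, for every $\xi$,
$$\sum_{l:\ \epsilon2^l\ge|\xi|_\infty}2^{-2al}\ge\Big(\frac\epsilon{2\langle\xi\rangle}\Big)^{2a}.$$
Consequently,
$$(c\epsilon^{2a}-C\epsilon^{2p})\|f\|_{-a}^2\le\mathbb E\nu(f)^2\le C\|f\|_{-a}^2 .$$
A sufficiently small $\epsilon$ completes the proof. $\square$

## References

[1] J. D. Angrist, G. W. Imbens, and A. B. Krueger. Jackknife instrumental variables estimation. *Journal of Applied Econometrics*, 14, 1999.

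[2] S. Athey, R. Chetty, G. W. Imbens, and H. Kang. The surrogate index: combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463, 2019.

[3] A. Bibaut, N. Kallus, and A. Lal. Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140, 2024.

[4] C. Breunig and J. Johannes. Adaptive estimation of functionals in nonparametric instrumental regression. *Econometric Theory*, 32, 2016.

[5] J. C. Chao and N. R. Swanson. Consistent estimation with a large number of weak instruments. *Econometrica*, 73, 2005.

[6] X. Chen and M. Reiß. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 27, 2011.

[7] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

[8] P. Hall and J. L. Horowitz. Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics*, 33, 2005.

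[9] D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 49, 2019.

[10] Q. Lang and F. Lu. Identifiability of interaction kernels in mean-field equations of interacting particles. arXiv:2106.05565, 2021.

[11] D. Meunier, Z. Li, T. Christensen, and A. Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.

[12] A. Mikusheva and L. Sun. Inference with many weak instruments. *Review of Economic Studies*, 89, 2022.

[13] P. Oswald. *Multilevel Finite Element Approximation*. Teubner, 1994.

[14] A. Peysakhovich and D. Eckles. Learning causal effects from many randomized experiments using regularized instrumental variables. *Proceedings of the World Wide Web Conference*, 2018.

[15] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 54, 2007.

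[16] T. A. Severini and G. Tripathi. Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *Journal of Econometrics*, 170, 2012.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] L. van der Laan, N. Kallus, and A. Bibaut. Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729, 2025.

[19] T. Zhang and N. Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *Annals of Statistics*, 50, 2022.

[20] Weak identification in nonparametric instrumental variables models. arXiv:2612.39251, 2026.
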